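# Testing Decision Trees and Voting Networks with a Random Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns and Ron proved that decision trees and aligned voting networks of size $s$ over $[0,1]^d$ can be tested, for constant $d$, from $O(s^{1/2+\delta})$ random examples, although learning them takes $\Omega(s)$. We give short, self-contained proofs of both theorems. For trees, an induction on the dimension and a search through a family of grids are replaced by the volume of a simplex. For networks, a second induction is replaced by the triangle inequality. All the original bounds are recovered, and several improve. The number of queries for trees no longer depends on $s$, and the dependence on $d$ for networks falls from doubly exponential to polynomial.

## 1 Introduction

How much data does it take to find out that an unknown function is correlated with a small decision tree, if we are not asked to produce the tree? Kearns and Ron [KR98] showed that in fixed dimension, little more than the square root of the tree's size is enough. They proved the same for a class of neural networks. Their tests divide space into cells, and look for a tendency of examples in a common cell to share a label. The difficulty is in the choice of cells. They must be large enough for a small sample to hit one of them twice, and their shape must suit a function that we have not seen.

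In this paper we show that most of the difficulty disappears if the shape is chosen at random. On a logarithmic scale, the shapes of boxes of a given volume form a simplex. The shapes that fit inside a given leaf of a decision tree form a smaller copy of that simplex, and *the size of the copy depends only on the volume of the leaf*. A random shape therefore has a good chance of fitting inside any large leaf, however thin that leaf is. We can then treat the leaves one at a time and add up expectations. There is no need to cut the leaves into pieces of equal volume, to sort these into bins, to use induction, or to take a union bound over grids.

For networks, we slice the cube along a random coordinate. The analysis walks from one random point to another, one coordinate at a time. It needs no induction, and no separate treatment of biased functions. The only tail bound used in the paper is Chebyshev's inequality.

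### Prior Work

The closest work is that of Kearns and Ron, whose main results are their Theorem 2 (trees) and Theorem 7 (networks). We know of no later proof of either in general dimension. Our comparisons and references to numbered statements use their manuscript of October 19, 1998.

We keep their plan of comparing labels within cells and approximating a function by its majority label in each cell. Our Lemma 1 is an averaged form of their Theorem 11. Discarding small leaves, halving the sides of the cells, using slices for networks, and realizing a labeling of slices by a network are also their ideas. What we replace is the combinatorial core, namely their Lemmas 4 and 8 and the arguments that surround them.

The replacements draw on familiar tools, which we prove where they are used. The simplex computation is de Finetti's formula for uniform spacings (see [Fel71, Chapter I]). Second moments of collision counts are standard in distribution testing [GR00, BFR$^+$00], and Balcan et al. [BBBY12] used sums over all pairs of examples to test functions. Lemma 5 adapts to product spaces the standard argument that a monotone Boolean function is correlated with a constant or with a single variable (see [KLV94, OD14]).

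Later work has addressed related problems. For $d=1$, Balcan et al. [BBBY12] removed the gap between the sizes in the acceptance and rejection conditions. Blanc, Lange and Tan [BLT22] test decision trees over the Boolean cube using queries. Blais, Ferreira Pinto and Harms [BFH21] show that nearly linearly many examples are necessary when the distribution is arbitrary and unknown.

### Outline

Section 2 fixes the definitions, and Section 3 analyzes the test. Sections 4 and 5, which are independent of each other, apply it to trees and to networks.

## 2 Definitions

The functions to be tested are measurable maps $f:[0,1]^d\to\{+1,-1\}$. Examples are drawn uniformly, and sets of measure zero are ignored. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$, and $\mathrm{dist}(f,H)$ for the infimum over $g\in H$. Constants in $O(\cdot)$ are absolute. Running times count operations on real numbers (including floors, logarithms, powers and uniform draws) at unit cost.

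**Definition 1 ([KR98])** *Let $H\subseteq H'$. The class $H$ is* testable with rejection boundary $(H',\epsilon)$ *if some algorithm accepts each $f\in H$ with probability at least $2/3$, and rejects each $f$ satisfying $\mathrm{dist}(f,H')>\epsilon$ with probability at least $2/3$.*

Enlarging either $H'$ or $\epsilon$ only weakens this requirement.

**Definition 2** *A* grid $G$ of resolution $N$ *is given by side lengths $w_1,\dots,w_d\in(0,1]$ whose product is $1/N$. Its* cells *are the boxes $\prod_j[(k_j-1)w_j,\,k_jw_j)$, where the $k_j$ are integers with $1\le k_j\le 1/w_j$. The rest of the cube is its* margin. *If $\mu_c$ denotes the mean of $f$ on the cell $c$, then the* score *of $f$ on $G$ is*

$$\rho_f(G)=\frac1N\sum_c\mu_c^2 .$$

The number $N$ need not be an integer. Each cell has volume $1/N$, so there are at most $N$ cells.

## 3 Testing with a Random Grid

Both of our tests estimate the expected score of $f$ on a random grid.

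**Lemma 1** *Let $H\subseteq H'$, let $\eta\in(0,1]$, and let $G$ be a random grid of resolution $N$. Suppose that:*

1. *For every outcome $G$, the class $H'$ contains all functions that are constant on each cell and on the margin.*
2. *Every $f\in H$ satisfies $\mathrm E_G[\rho_f(G)]\ge\eta$.*

*Then $H$ is testable with rejection boundary $(H',\frac12-\frac\eta4)$ in $O(\sqrt N/\eta^2)$ examples or $O(1/\eta^2)$ queries. If the side lengths of $G$ can be drawn in time $O(d)$, then the test takes time $O(d)$ per example or query.*

> **Random Grid Test**
>
> 1. Perform $t=\lceil 96/\eta^2\rceil$ independent trials. In each, draw a new grid $G$ and compute a number $Z$.
>    - *Query Version.* Draw a uniform point $x$. If it is in the margin, set $Z=0$. Otherwise draw $y$ uniformly from the cell of $x$, and set $Z=f(x)f(y)$.
>    - *Examples Version.* Draw $m=\lceil\sqrt{2N}\rceil+1$ new examples, and let $\lambda=\binom m2/N$, so that $\lambda\ge1$. Call an unordered pair of examples *close* if they share a cell. Set $Z=\frac1\lambda\sum f(x)f(y)$, where the sum is over the close pairs $\{x,y\}$.
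> 2. ACCEPT if the average of the $t$ values is at least $3\eta/4$, and REJECT otherwise.

Figure 1: The testing algorithm

**Proof:** We analyze the algorithm of Figure 1. We first show that for any $f$ and any fixed $G$,

$$\mathrm E[Z]=\rho_f(G)\qquad\text{and}\qquad \mathrm E[Z^2]\le2. \tag{1}$$

In the query version, each cell $c$ is selected with probability $1/N$, and then $Z$ has mean $\mu_c^2$. Since $|Z|\le1$, this gives (1).

In the examples version, each of the $\binom m2$ pairs contributes $\sum_c(\mu_c/N)^2=\rho_f(G)/N$ to the expected sum, so $\mathrm E[Z]=\rho_f(G)$. A pair is close with probability at most $1/N$. Two different pairs are both close with probability at most $1/N^2$. Indeed, the second pair has a point outside the first, and given all the other points, this point lands in its partner's cell with probability at most $1/N$. Hence $\mathrm E[Z^2]\le(\lambda+\lambda^2)/\lambda^2\le2$.

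Now let $R=\mathrm E_G[\rho_f(G)]$. By (1), each trial has mean $R$ and variance at most $2$. By Chebyshev's inequality, the average differs from $R$ by $\eta/4$ or more with probability at most $32/(t\eta^2)\le1/3$. It remains to locate $R$.

CASE 1: $f\in H$. Then $R\ge\eta$, so the test accepts with probability at least $2/3$.

CASE 2: $\mathrm{dist}(f,H')>\frac12-\frac\eta4$. Given $G$, let $g\in H'$ take the majority label of $f$ on each cell and on the margin. Then

$$\rho_f(G)\le\frac1N\sum_c|\mu_c|\le \mathrm E_x[f(x)g(x)]=1-2\,\mathrm{dist}(f,g)<\frac\eta2 .$$

Thus $R\le\eta/2$, so the test rejects with probability at least $2/3$.

As for the time, the cell of a point is found in $O(d)$ steps. The cells can be numbered by integers below $m^2$, so two passes of radix sort group the examples by cell in time $O(m)$. A cell holding $r$ examples with label sum $\sigma$ contributes $(\sigma^2-r)/2$ to the sum over close pairs. ■

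## 4 Decision Trees

Let $\mathrm{DT}^d_s$ be the class of functions computed by binary trees with at most $s$ leaves, whose internal nodes ask questions of the form "$x_j\ge\theta$?". The leaves of such a tree divide the cube into axis-parallel boxes, and the function is constant on each of them.

**Theorem 2** *For any size $s$, dimension $d$ and real number $C\ge1$, let*

$$s'=2^{d+1}(2s)^{1+1/C}\qquad\text{and}\qquad A=3^d(C+1)^{d-1}.$$

*Then $\mathrm{DT}^d_s$ is testable with rejection boundary $\left(\mathrm{DT}^d_{s'},\frac12-\frac1{8A}\right)$ in $O(A^2\sqrt{s'})$ examples or $O(A^2)$ queries. The test takes time $O(d)$ per example or query.*

This implies Theorem 2 of [KR98], which has the same $s'$, for all values of the parameters. We have $3^d\le8d^{d-1}$, by inspection for $d\le2$ and because $3^{d-1}\le d^{d-1}$ for $d\ge3$. Since $C+1\le2C$, it follows that

$$8A\le2^{d+5}(Cd)^{d-1}.$$

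So the test rejects at their distance $\frac12-\frac1{2^{d+5}(Cd)^{d-1}}$, using

$$O\!\left((2Cd)^{2.5d}\,s^{\frac12(1+1/C)}\right)\text{ examples}\qquad\text{or}\qquad O\!\left((2Cd)^{2d}\right)\text{ queries.}$$

The first bound is theirs without its logarithmic factors. The second improves on their $O((2Cd)^{2d+1}\log^{d+1}s)$. The time per example is $O(d)$, where they allow $(2\log(2s))^d$.

We now define the grid. Let $M=(2s)^{1+1/C}$. Draw $a$ uniformly from the $(d-1)$-dimensional simplex

$$\Delta=\{a\in\mathbb R^d:\ a_1,\dots,a_d\ge0,\ \ a_1+\dots+a_d=1\},$$

for instance by dividing $d$ independent standard exponential variables by their sum. Let $G$ have side lengths

$$w_j=\tfrac12M^{-a_j}.$$

These are drawn in time $O(d)$, and the resolution is always $N=2^dM=s'/2$.

**Lemma 3** *Let $B\subseteq[0,1]^d$ be an axis-parallel box of volume $V\ge1/(2s)$. Then the cells of $G$ that are contained in $B$ have expected total volume at least $V/A$.*

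**Proof:** Write the side lengths of $B$ as $\ell_j=M^{-b_j}$, where $b_j\ge0$. Then

$$\sum_jb_j=\log_M(1/V)\le\log_M(2s)=1-\frac1{C+1}.$$

The points $a\in\Delta$ with $a_j\ge b_j$ for all $j$ form the set $b+(1-\sum_jb_j)\Delta$, which is a scaled translate of $\Delta$. Therefore

$$\Pr[a_j\ge b_j\text{ for all }j]=\Big(1-\sum_jb_j\Big)^{d-1}\ge(C+1)^{-(d-1)}. \tag{2}$$

When this event occurs, $\ell_j\ge2w_j$ for every $j$. The $j$th side of $B$ then contains some number $n_j\ge1$ of whole grid intervals, with at most $w_j$ left over at each end. Hence $\ell_j\le(n_j+2)w_j\le3n_jw_j$, and the cells inside $B$ have total volume $\prod_jn_jw_j\ge3^{-d}V$. Multiplying by the probability in (2) proves the lemma. ■

**Proof of Theorem 2:** We check the two conditions of Lemma 1, with $\eta=1/(2A)$.

For the first, a tree can cut off the margin with the $d$ questions "$x_j\ge w_j\lfloor1/w_j\rfloor$?", at the cost of one leaf each. It can then split what remains into cells, one coordinate after another. This uses at most $d+N\le2N=s'$ leaves, which may be labeled freely.

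For the second, let $f\in\mathrm{DT}^d_s$. A cell contained in a leaf has $\mu_c^2=1$, so $\rho_f(G)$ is at least the total volume of such cells. The leaves of volume less than $1/(2s)$ fill at most half of the cube. Summing Lemma 3 over the other leaves gives $\mathrm E_G[\rho_f(G)]\ge1/(2A)$. ■

**Remarks.** The factor $3$ in the inequality $\ell_j\le3n_jw_j$ cannot be lowered, since for small $\epsilon>0$ the interval $(\epsilon,3w_j-\epsilon)$ contains just one grid interval. The corresponding step in [KR98, Lemma 5] claims a factor of $2$, and needs this correction. As shown above, their theorem still holds with its stated constants.

The powers $M^{-a_j}$ need not be computed exactly. Lemma 3 uses only that $w_j\le\frac12M^{-a_j}$, so each $w_j$ may be rounded down with relative error up to $1/(4d)$. The resolution is then at most $4N/3$, and $d+4N/3\le s'$. If each trial uses the resolution of its own grid, the proof of Lemma 1 is unchanged.

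## 5 Aligned Voting Networks

A *unit* is a function $\pm\,\mathrm{sign}(x_i-\theta)$, where $\theta\in[-1,1]$ and $\mathrm{sign}(0)=+1$. (The leading sign is the unit's orientation, which [KR98] introduce after their Definition 5 and use in their Lemma 10.) The class $\mathrm{AVN}^d_s$ consists of the signs of sums of at most $s$ units.

**Theorem 4** *For any $s$ and $d$, the class $\mathrm{AVN}^d_s$ is testable with rejection boundary $\left(\mathrm{AVN}^d_{18ds},\frac12-\frac1{72d^2}\right)$ in $O(d^{4.5}\sqrt s)$ examples or $O(d^4)$ queries. The test takes time $O(d)$ per example or query.*

For comparison, let $D=6^{2^{d+1}}$. Theorem 7 of [KR98] has rejection boundary $(\mathrm{AVN}^d_{2Ds},\frac12-D^{-4})$, and takes $O(D^8\sqrt s)$ examples and time, or $O(D^8)$ queries and time. Since $D\ge72d^2$, it follows from Theorem 4.

By collecting the units that read the same coordinate, we can write any network as

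$$f(x)=\mathrm{sign}\big(g_1(x_1)+\dots+g_d(x_d)\big). \tag{3}$$

A given change in $x_i$ can therefore move $f$ in only one direction, whatever the other coordinates are. This fact also underlies the "continuation property" of [KR98]. We use it to exchange an absolute value with an expectation. Let $f_i(u)$ be the mean of $f$ when $x_i$ is fixed to $u$ and the other coordinates are uniform.

**Lemma 5** *If $f$ has the form (3), then $\alpha=\frac1d\sum_i\mathrm E_u|f_i(u)|$ is at least $\frac1{2d+1}$.*

**Proof:** Let $x$ and $y$ be independent uniform points, and let $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_d)$, so that $z^0=x$ and $z^d=y$. Fix $x_i$ and $y_i$. The difference $f(z^{i-1})-f(z^i)$ is always nonnegative if $g_i(x_i)\ge g_i(y_i)$, and always nonpositive otherwise. Its expected absolute value is thus the absolute value of its expectation, which is $|f_i(x_i)-f_i(y_i)|$.

Let $\mu=\mathrm E[f]$. Since $|f(x)-f(y)|=1-f(x)f(y)$, the triangle inequality gives

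$$1-\mu^2=\mathrm E|f(x)-f(y)|\le\sum_i\mathrm E|f(z^{i-1})-f(z^i)|=\sum_i\mathrm E|f_i(x_i)-f_i(y_i)|\le2d\alpha .$$

Each $f_i$ has mean $\mu$, so $\mu^2\le|\mu|\le\alpha$. Hence $1\le(2d+1)\alpha$. ■

**Proof of Theorem 4:** Let $N=18ds$, and let $G_i$ be the grid with $w_i=1/N$ and all other side lengths equal to $1$. It consists of $N$ slices and has no margin. We apply Lemma 1 to $G_i$ for a uniformly random $i$, with $\eta=1/(18d^2)$.

For the first condition, the function that labels the slices of $G_i$ by $\beta_1,\dots,\beta_N\in\{+1,-1\}$ is equal to

$$\frac{\beta_1+\beta_N}2\,\mathrm{sign}(x_i)+\sum_{k=1}^{N-1}\frac{\beta_{k+1}-\beta_k}2\,\mathrm{sign}\Big(x_i-\frac kN\Big),$$

since on the $r$th slice this expression telescopes to $\beta_r$. Every coefficient is $0$ or $\pm1$, so the function belongs to $\mathrm{AVN}^d_N$.

For the second condition, let $f\in\mathrm{AVN}^d_s$, and suppose that $s_i$ of its units read coordinate $i$. At most $s_i$ slices of $G_i$ are cut by a threshold of one of these units. On every other slice $c$, the function $f_i$ is constant and equal to $\mu_c$. Since $f_i^2\le1$, we get $\rho_f(G_i)\ge\mathrm E[f_i^2]-s_i/N$. We now average over $i$, and apply Jensen's inequality and Lemma 5:

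$$\mathrm E_i[\rho_f(G_i)]\ge\alpha^2-\frac s{dN}\ge\frac1{9d^2}-\frac1{18d^2}=\eta .\qquad■$$
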